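# The Cost of Simulating a Spiking Neuron: A Size–Depth Tradeoff for Sigmoidal Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A single spiking neuron computes the element distinctness function of $n$ analog inputs, and Maass proved that a sigmoidal neural net needs about $n/2$ hidden units for the same task. Here it is shown that at depth $d$, for $2 \le d \le \log n$, the required number of gates is $d\cdot n^{1+\Theta(1/d)}$. Hence the cost exceeds the linear bound by a power of $n$ at every constant depth, and it is $\Theta(n\log n)$ at logarithmic depth. The lower bound allows arbitrary real weights and any mixture of sigmoidal and threshold gates, and it assumes no gap between accepting and rejecting outputs.

If such a gap is demanded of a net with continuous gates, the cost rises to $\Theta(n^2)$, whatever the depth.

## 1 Motivation and Definitions

Threshold gates communicate by bits, sigmoidal gates by real numbers, and spiking neurons by the times at which they fire. Maass [13] calls the resulting network models the first, second and third *generation*. He compares them by asking how many units of an earlier generation it takes to replace one spiking neuron. The *depth* of the replacing net matters in this comparison, since fast visual recognition leaves time for only a small number of synaptic stages [22].

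We need just the simplest model of a *spiking neuron*. An input $x_i\in\mathbf R^+=[0,\infty)$ is presented as a spike at time $T_{in}-x_i$. Each spike adds a rectangular pulse of height $1$ and duration $1/2$ to the potential of the neuron. The output is $1$ if the potential ever reaches the firing threshold. For more realistic models and their biological background see [13].

A *sigmoidal neural net* $\mathcal N$ with $k$ gates computes from $x\in\mathbf R^n$ the values

$$z_j=\ell_j\cdot x+b_j+\sum_{i<j}w_{ji}\,y_i,\qquad y_j=\varphi_j(z_j)\qquad(j=1,\dots,k),$$

where $\ell_j\in\mathbf R^n$ and $b_j,w_{ji}\in\mathbf R$ are arbitrary. Each activation function $\varphi_j$ is one of the following:

- the sigmoid $\sigma(z)=1/(1+e^{-z})$;
- the threshold function, which is $1$ for $z\ge0$ and $0$ otherwise;
- the linear saturated function $\pi(z)=\min(1,\max(0,z))$.

The net outputs $1$ if $y_k\ge\Theta$, for a fixed number $\Theta$, and $0$ otherwise. As in [13], the value $y_k$ may come arbitrarily close to $\Theta$ from both sides. The *depth* is the largest number of gates on a directed path. Edges may skip layers.

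For element distinctness, Theorem 3 of [13] gives a lower bound of $(n-4)/2-1$ hidden units, by means of a shattering bound of Sontag [20]. We know of no published superlinear bound for this function in this model, even at constant depth. The recent article [11] still quotes the linear one. For boolean functions, lower bounds with unrestricted weights have been derived from the VC-dimension ([7], [10], [11]). The superlinear gate bound of [11] concerns depth 3, polynomial weights and separated outputs. Size bounds for approximating the maximum function can be found in [17].

With algebraic gates, element distinctness needs $\Omega(n\log n)$ steps, as Ben-Or [1] showed by counting connected components. For $k$ sigmoidal gates, Khovanskii's bound [9] on the number of components contains a factor $2^{k(k-1)/2}$. This already exceeds $n!$ when $k$ is far below $n$, so a different argument is needed.

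Throughout, $\log$ has base 2, $e_1,\dots,e_n$ are the unit vectors of $\mathbf R^n$, and $\nabla^2$ denotes the Hessian matrix.

## 2 Separation and Simulation Results

The *element distinctness function* $ED_n:(\mathbf R^+)^n\to\{0,1\}$ of [13] is specified by

$$ED_n(x)=\begin{cases}1,&\text{if }x_a=x_b\text{ for some }a\ne b,\\ 0,&\text{if }|x_a-x_b|\ge1\text{ for all }a\neq b.\end{cases}$$

On all other inputs either answer is permitted. A spiking neuron with firing threshold $2$ computes $ED_n$.

### 2.1 Computation with Bounded Depth

**Theorem 1** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $d\ge2$. If a sigmoidal neural net with $k$ gates and depth at most $d$ computes $ED_n$, then*

*a) $k\ge c\cdot d\cdot n^{1+1/(4d-2)}$ if $d\le\log n$,*

*b) $k\ge c\cdot n\log n\,/\log(2d/\log n)$ if $d\ge\log n$.*

We examine the net at distant inputs where many pairs of variables nearly coincide. From its second derivatives there we obtain a matrix whose kernel identifies these pairs. By the chain rule, all such matrices are limits of a single polynomial family with $2k$ parameters and degree $2d-1$. A dimension count then shows that $k$ must be large.

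Counting the dimension spanned by products of matrix entries is an idea of Shoup and Smolensky [18] (see also Raz [15]). The passage to leading terms along a ray is standard in tropical geometry [14].

Fix a net $\mathcal N$ as in the theorem. For a matching $M$, i.e. a set of disjoint pairs from $\{1,\dots,n\}$, put

$$V_M=\{x\in\mathbf R^n: x_a=x_b\text{ for all }\{a,b\}\in M\}.$$

We call $M$ *free* if no nonzero $\ell_j$ is orthogonal to $V_M$. Equivalently, no nonzero $\ell_j$ lies in the span of the vectors $e_a-e_b$ with $\{a,b\}\in M$.

**Lemma 1** *Let $k\le n^2/36$ and $m=\lfloor n/3\rfloor$. There are disjoint sets $A,B\subseteq\{1,\dots,n\}$ of size $m$ such that at least $m!/2^m$ perfect matchings between $A$ and $B$ are free.*

**Proof:** Draw $a_1,b_1,\dots,a_m,b_m$ at random without repetition. Suppose that the first $i<m$ pairs form a free matching. A nonzero $\ell_j$ can enter the span with the next pair $(a,b)$ only if its restriction to the $n-2i$ unused indices is a nonzero multiple of $e_a-e_b$. Hence at most $2k$ ordered pairs destroy freeness, out of $(n-2i)(n-2i-1)\ge n^2/9\ge4k$.

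The final matching is therefore free with probability at least $2^{-m}$. The same bound holds conditionally on some value of $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_m\}$. Given $A$ and $B$, the matching is uniformly distributed. ∎

An *exponential sum* is a function $g(\xi)=\sum_\lambda g_\lambda e^{-\lambda\cdot\xi}$ with a finite nonempty set of *exponents* $\lambda\in\mathbf R^n$ and nonzero real coefficients. Such a function is not identically zero. The next proof uses, and reproves, the classical fact that a gradient map of constant rank has flat fibers [6].

**Lemma 2** *For every exponential sum $g$ there is a point $\xi^*\in\mathbf R^n$ with $g(\xi^*)\neq0$ and the following property. If $v$ lies in the kernel of $\nabla^2\ln|g|(\xi^*)$, then $\lambda\cdot v$ has the same value for all exponents $\lambda$ of $g$.*

**Proof:** The points at which no nonempty subsum of $g$ vanishes form a nonempty open set. Among them choose $\xi^*$ so that the Hessian of $\phi=\ln|g|$ has maximal rank. The rank is then constant near $\xi^*$. By the constant rank theorem, $\nabla\phi$ maps a neighborhood of $\xi^*$ submersively onto a manifold $Y$, with connected fibers.

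Let $X$ be the fiber through $\xi^*$. At every point of $X$ the image of $\nabla^2\phi$ is the tangent space of $Y$ at $\nabla\phi(\xi^*)$. Since $\nabla^2\phi$ is symmetric, its kernel is also constant along $X$. This kernel is the tangent space of $X$, so $X$ is an open subset of an affine subspace parallel to it.

For $v$ in the kernel, $\nabla\phi$ is thus constant on a short segment in direction $v$. Hence $g(\xi^*+rv)=g(\xi^*)e^{\alpha r}$ for some $\alpha$ and all small $r$. Group the terms of $g(\xi^*+rv)$ by the value of $\lambda\cdot v$. Every group has a nonzero coefficient, by the choice of $\xi^*$. Distinct exponentials in $r$ are linearly independent, so there is only one group. ∎

We now define the polynomial family. For $t,s\in\mathbf R^k$ let

$$q_j(t)=\ell_j+\sum_{i<j}w_{ji}\,t_i\,q_i(t)\in\mathbf R^n,\qquad H(t,s)=\sum_{j=1}^k s_j\,q_j(t)\,q_j(t)^{T}.$$

Each $q_j$ has degree at most $d-1$. The entries of $H$ are therefore polynomials of degree at most $2d-1$ in $2k$ variables.

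**Lemma 3** *For every free matching $M$, the closure of $\{H(t,s):t,s\in\mathbf R^k\}$ contains a matrix $H_M$ whose kernel is exactly $V_M$.*

**Proof:** *Step 1: a generic direction.* Let $\Lambda$ be the countable set of integer combinations of $\ell_1,\dots,\ell_k,e_1,\dots,e_n$. A countable union of proper subspaces of $V_M$ has measure zero in $V_M$. So there is a vector $p\in V_M$ with positive coordinates such that

$$\lambda\in\Lambda\ \text{ and }\ \lambda\cdot p=0\quad\Longrightarrow\quad\lambda\perp V_M. \tag{1}$$

In particular $p_a\ne p_b$ for distinct $a,b$ unless $\{a,b\}\in M$. Let $J=\{j:\ell_j\ne0\}$. Since $M$ is free, $\ell_j\cdot p\ne0$ for all $j\in J$. For these $j$ choose $\lambda_j=\pm\ell_j$ with $\lambda_j\cdot p>0$, and put $u_j=e^{-\lambda_j\cdot x}$. At the inputs $x=\tau p+\xi$, with $\xi$ bounded, the vector $u=(u_j)_{j\in J}$ tends to $0$ as $\tau\to\infty$.

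*Step 2: leading terms.* A *branch* of $\mathcal N$ is obtained by replacing each threshold function by one of the constants $0,1$, and each function $\pi$ by $0$, $1$ or the identity. For such a gate $j\in J$ we always take the constant $1$ if $\ell_j\cdot p>0$, and $0$ otherwise. The $\sigma$-gates are kept. There are finitely many branches.

In a branch, $z_j-\ell_j\cdot x$ and $y_j$ are given by convergent power series in $u$ whenever $u$ is small. This follows by induction on $j$. The earlier gates give $z_j-\ell_j\cdot x=G(u)$ with $G$ analytic at $0$. If $j\notin J$, then $y_j$ is an analytic function of $G(u)$. If $j\in J$, then $y_j$ is a constant or one of

$$\frac1{1+u_je^{-G(u)}},\qquad\frac{u_je^{G(u)}}{1+u_je^{G(u)}}.$$

Since $\varphi_k$ is nondecreasing, there is a number $\theta$ such that the output bit of $\mathcal N$ depends only on the sign ($-$, $0$ or $+$) of $z_k-\theta$. The *tests* of a branch are its functions $z_j-\gamma$ with $j\notin J$ and $\gamma\in\{0,1,\theta\}$.

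Let $f$ be a test. Substituting $u_j=e^{-\lambda_j\cdot x}$ in its power series and collecting equal exponents gives, for small $u$,

$$f(x)=\sum_{\lambda\in\Lambda} f_\lambda e^{-\lambda\cdot x}.$$

Only finitely many monomials of the series have $\lambda\cdot p$ below any given bound. If all $f_\lambda$ vanish we call $f$ *null*. In that case $f(\tau p+\xi)=0$ for each $\xi$ and all large $\tau$. Otherwise let $\rho$ be the least value of $\lambda\cdot p$ with $f_\lambda\ne0$, and define the exponential sum $f^\circ(\xi)=\sum_{\lambda\cdot p=\rho}f_\lambda e^{-\lambda\cdot\xi}$. Then

$$e^{\rho\tau}f(\tau p+\xi)\longrightarrow f^\circ(\xi)\qquad(\tau\to\infty), \tag{2}$$

and the same holds for all derivatives in $\xi$. To see this, let $\xi$ range over a compact subset of $\mathbf C^n$. The series converges absolutely and uniformly at some $\tau_0$. Its remaining exponents satisfy $\lambda\cdot p\ge\rho+\eta$ for a fixed $\eta>0$. So the error in (2) is uniformly $O(e^{-\eta\tau})$, and Cauchy's estimates give the convergence of derivatives.

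*Step 3: choice of a branch.* Choose $\xi_0\in\mathbf R^n$ whose coordinates differ by more than $1$ on each pair of $M$, and such that $f^\circ(\xi_0)\ne0$ for all non-null tests of all branches. Put $x_\tau=\tau p+\xi_0$. Then $ED_n(x_\tau)=0$ for large $\tau$.

All gate outputs of $\mathcal N$ lie in $[0,1]$. Hence for $j\in J$ the value $z_j(x_\tau)$ tends to $\pm\infty$, with the sign of $\ell_j\cdot p$. For large $\tau$, the pieces of the activation functions that $\mathcal N$ uses at $x_\tau$ therefore form a branch. (We say that $\pi$ uses the identity on the closed interval $[0,1]$.) One branch occurs for an unbounded set $T$ of values $\tau$, and we fix it.

Let $F$ be the product of the non-null tests $f$ of this branch, and let $g$ be the product of the corresponding $f^\circ$. An empty product is $1$. Then $g$ is an exponential sum with $g(\xi_0)\ne0$. We claim that

$$\lambda\cdot v\text{ is the same for all exponents }\lambda\text{ of }g\quad\Longleftrightarrow\quad v\in V_M. \tag{3}$$

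The exponents of $g$ lie in $\Lambda$ and have equal inner products with $p$. So "$\Leftarrow$" follows by applying (1) to their differences.

For the converse, suppose that $v\notin V_M$ satisfies the left side. The line $\xi_0+\mathbf Rv$ contains a point $\xi_1$ whose coordinates agree on some pair of $M$. Along this line $g(\xi_0+rv)=e^{-r\lambda\cdot v}g(\xi_0)$ never vanishes. Hence each factor $f^\circ$ has the same nonzero sign at $\xi_0$ and $\xi_1$.

Put $x'_\tau=\tau p+\xi_1$ and take $\tau\in T$ large. In the branch, every function $z_j-\gamma$ with $\gamma\in\{0,1,\theta\}$ has the same sign at $x_\tau$ and $x'_\tau$. For non-null tests this follows from (2). Null tests vanish at both points. For $j\in J$ both signs are that of $\ell_j\cdot p$.

It follows by induction on $j$ that $\mathcal N$ agrees with the branch at $x'_\tau$ too. Indeed, if they agree on the earlier gates, they have the same value $z_j(x'_\tau)$. This value has the same position relative to $0$ and $1$ as $z_j(x_\tau)$, so $\mathcal N$ uses the same piece of $\varphi_j$. Thus $\mathcal N$ outputs $0$ at $x'_\tau$. But $x'_\tau$ lies in $(\mathbf R^+)^n$ and has two equal coordinates. This contradiction proves (3).

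*Step 4: the matrix.* Take $\xi^*$ from Lemma 2 and set $H_M=\nabla^2\ln|g|(\xi^*)$. Its kernel is contained in $V_M$, by Lemma 2 and (3). For $v\in V_M$ the derivative of $\ln|g|$ in direction $v$ is constant, again by (3). So the kernel equals $V_M$. By (2),

$$H_M=\lim_{\tau\to\infty}\nabla^2\ln|F|(\tau p+\xi^*).$$

It remains to show that these Hessians belong to the family $H$. Let $\psi_i$ denote the activation functions of the branch. At any point where $F\neq0$ put $t_i=\psi_i'(z_i)$. The chain rule gives $\nabla z_j=q_j(t)$ and

$$\nabla^2z_j=\sum_{i<j}w_{ji}\big(\psi_i''(z_i)\,q_iq_i^T+t_i\nabla^2z_i\big).$$

By induction each $\nabla^2z_j$ is a linear combination of the matrices $q_i(t)q_i(t)^T$. For each factor $z_j-\gamma$ of $F$, so is

$$\nabla^2\ln|z_j-\gamma|=\frac{\nabla^2z_j}{z_j-\gamma}-\frac{q_jq_j^T}{(z_j-\gamma)^2}.$$

Summing over the factors gives $\nabla^2\ln|F|=H(t,s)$ for some $s$. ∎

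We know the kernel of $H_M$, but not its entries. The following lemma allows us to count dimensions nevertheless. Its statement resembles the Sylvester–Gallai theorems for subspaces ([3], [4]). Its proof is a sampling argument of the kind used for locally decodable codes [8].

**Lemma 4** *Consider an $R\times R$ array of vectors in which every row and every column spans a space of dimension at most $\Delta$, where $\Delta\ge1$. Suppose that there are $K$ disjoint sets of $R$ cells, each of which carries $R$ linearly independent vectors. Then $K\le4\Delta^2$.*

**Proof:** Let $r=\lfloor R/(2\Delta)\rfloor$ and order the columns at random. Let $W$ be the span of all entries in the first $r$ columns. Then $\dim W\le R/2$, so at least $KR/2$ cells carry a vector outside $W$.

Fix a row. Among its first $r+1$ entries, at most $\Delta$ lie outside the span of the other $r$. By symmetry, its entry in position $r+1$ lies outside $W$ with probability at most $\Delta/(r+1)\le2\Delta^2/R$. The same bound holds for every later position. Hence the expected number of cells with a vector outside $W$ is at most $2\Delta^2R$. This gives $KR/2\le2\Delta^2R$. ∎

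**Proof of Theorem 1:** Both bounds are $O(n^{7/6}\log n)$, so we may assume $k\le n^2/36$. Take $m,A,B$ from Lemma 1.

We form an array with $R=m!$. Its rows are the orderings $(a_1,\dots,a_m)$ of $A$, and its columns are the orderings $(b_1,\dots,b_m)$ of $B$. A cell determines the matching $M=\{\{a_i,b_i\}:i\le m\}$. If $M$ is not free, the cell receives the zero vector. Otherwise it receives

$$H_Me_{a_1}\otimes\cdots\otimes H_Me_{a_m}\;=\;(-1)^m\,H_Me_{b_1}\otimes\cdots\otimes H_Me_{b_m}. \tag{4}$$

The two sides are equal because $e_{a_i}+e_{b_i}\in V_M=\ker H_M$.

No nonzero vector of $V_M$ is supported on $A$. So for a free $M$ the vectors $H_Me_a$, $a\in A$, are linearly independent, and hence so are the $m!$ tensors in the cells that belong to $M$. Different matchings occupy disjoint sets of cells.

Put $D=(2d-1)m$ and $\Delta=\binom{D+2k}{2k}$. For a fixed row, the map

$$(t,s)\longmapsto H(t,s)e_{a_1}\otimes\cdots\otimes H(t,s)e_{a_m}$$

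is a vector-valued polynomial of degree at most $D$ in $2k$ variables. Its values lie in the span of its at most $\Delta$ coefficient vectors. This span is closed, so by Lemma 3 it contains the whole row. The right side of (4) gives the same bound for columns. Lemmas 1 and 4 now yield $m!/2^m\le4\Delta^2$. Since $m!\ge(m/e)^m$, for large $n$ we obtain

$$\binom{D+2k}{2k}^{2}\ \ge\ \Big(\frac n{20}\Big)^m. \tag{5}$$

We apply the estimate $\binom{a+b}{a}\le(e(1+b/a))^a$ in two ways.

For *part b)* take $a=2k$. Write $k=\kappa\, n\log n$ and $d=\omega\log n$ with $\omega\ge1$. We may assume $\kappa\le1$. We have $D/(2k)\le\omega/\kappa$, and $m\log(n/20)\ge\frac14n\log n$ for large $n$. So (5) implies

$$\tfrac1{16}\le\kappa\log\big(e(1+\omega/\kappa)\big)\le\kappa\log(2\omega)+\kappa\log(e/\kappa).$$

One of the last two terms is at least $1/32$. Since $\kappa\log(e/\kappa)\to0$ as $\kappa\to0$, and $\log(2\omega)\ge1$, either case gives $\kappa\ge c/\log(2\omega)$.

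For *part a)* take $a=D$ and write $Z=n^{1/(4d-2)}$. Then (5) implies

$$e\,(1+2k/D)\ge Z/20^{1/6}\ge Z/2.$$

If $Z\ge16$, this gives $k\ge DZ/20=\Omega(dnZ)$. If $Z<16$, then $dnZ\le16\,n\log n$, and the claim follows from part b) with depth bound $\lceil\log n\rceil$. ∎

**Remark:** At every depth one also has $k\ge n-1$ (compare the linear bound for the maximum in [17]). Otherwise some vector $v$ with two different coordinates is orthogonal to all $\ell_j$, and the output is constant on lines in direction $v$. Such a line leads from an input with pairwise distances at least $1$ to one with two equal coordinates. Adding a large multiple of $(1,\dots,1)$ moves both into $(\mathbf R^+)^n$, a contradiction.

A cortical neuron typically needs more than two coincident pulses in order to fire, and for this reason [13] also treats a function with six coincident inputs. Theorem 1 covers the symmetric version of that function. Divide $3n$ variables into blocks of three. Require output $1$ if the six variables of some two blocks agree, and output $0$ if no interval of length $1$ contains the values of more than three variables. (In [13] one of the two blocks is prescribed.) A spiking neuron with threshold $6$ computes this function. Giving all variables of block $i$ the value $2x_i$ turns any net for it into a net for $ED_n$ with the same size and depth.

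### 2.2 Computation with Few Sigmoidal Gates

At depth 2 one can compute $ED_n$ with $n(n-1)+1$ gates, by comparing

$$\sum_{a<b}\Big(\sigma\big(C(x_a-x_b+\tfrac12)\big)-\sigma\big(C(x_a-x_b-\tfrac12)\big)\Big) \tag{6}$$

with $1/2$, for a large constant $C$. We now show that more depth reduces the size at the rate that Theorem 1 permits, up to the constant in the exponent.

**Theorem 2** *For all integers $n\ge2$ and $h\ge1$, the function $ED_n$ can be computed by a net of $\sigma$-gates with depth at most $4h+4$ and $O(h\cdot n^{1+3/h})$ gates. The implied constant is absolute.*

The proof uses several known devices:

- multiplication through Taylor expansion of the activation function ([12], [16]);
- products through logarithm and exponential [2];
- Ben-Or's extraction of a coefficient by interpolation (see [19]);
- the product tree for elementary symmetric polynomials (see [5], [21]).

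The additional difficulty is that one fixed net has to be correct on an unbounded domain.

**Proof:** *Step 1: a product module.* Let $q\ge2$. We construct two layers of $q^2$ gates each, such that an affine combination of the second layer equals

$$a_1\cdots a_q+O(\|a\|^{q+1})\qquad(a\to0). \tag{7}$$

Choose $\beta$ with $\sigma^{(i)}(\beta)\ne0$ for $0\le i\le q$. The coefficient of $z^i$ in $\sigma(\beta+jz)$ is $j^i\sigma^{(i)}(\beta)/i!$, and the Vandermonde matrix $(j^i)_{0\le i,j\le q}$ is invertible. Hence every function that is analytic at $0$ agrees up to $O(z^{q+1})$ with an affine combination of $\sigma(\beta+jz)$, $1\le j\le q$.

The first layer consists of the gates $\sigma(\beta+ja_i)$. For $r=1,\dots,q$ it provides an affine combination

$$L_r=\sum_i\ln(1+ra_i)+O(\|a\|^{q+1}).$$

The second layer consists of the gates $\sigma(\beta+jL_r)$. Since $L_r=O(\|a\|)$, it provides $e^{L_r}$, and thus $\prod_i(1+ra_i)$, up to $O(\|a\|^{q+1})$. As a polynomial in $r$, this product has the value $1$ at $r=0$. Its coefficient $a_1\cdots a_q$ of $r^q$ is a fixed linear combination of its values at $0,\dots,q$. This proves (7).

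*Step 2: a polynomial test.* From now on let $q=\lceil n^{1/h}\rceil$, and let $N=q^{h'}$ be the least power of $q$ with $N\ge n$. Then $h'\le h$ and $N\le qn$. For variables $u_0,\dots,u_n$, and with $u_j=0$ for $j>n$, define $E_i$ by

$$\prod_{j=1}^N(u_0+u_jX)=\sum_iE_iX^i.$$

Put $K=2\cdot4^n$ and

$$Q=(E_0^2)^{N-n+1}\Big(\prod_{i=1}^{n-1}(E_i^2+KE_{i-1}E_{i+1})-2\prod_{i=1}^{n-1}E_i^2\Big).$$

This polynomial is homogeneous of degree $2N^2$.

Let $B=6n\cdot16^n$. For $x\in(\mathbf R^+)^n$ set $x_0=0$, $S=x_1+\dots+x_n$ and $u_j=B^{-x_j}$ for $0\le j\le n$. Then $E_i$ is the $i$-th elementary symmetric polynomial of $u_1,\dots,u_n$. If $u_{(1)}\ge\dots\ge u_{(n)}$ are these numbers in sorted order, we have

$$u_{(1)}\cdots u_{(i)}\le E_i\le2^n\,u_{(1)}\cdots u_{(i)}.$$

So $E_i\ge B^{-S}$, and the ratio $r_i=E_{i-1}E_{i+1}/E_i^2$ is within a factor $4^n$ of $u_{(i+1)}/u_{(i)}$.

If two inputs coincide, then some $Kr_i\ge2$, and $\prod_i(1+Kr_i)\ge3$. If all distances are at least $1$, then every $Kr_i\le2\cdot16^n/B=1/(3n)$, and $\prod_i(1+Kr_i)\le3/2$. Thus $Q(u)$ is positive in the first case and negative in the second, and in both cases

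$$|Q(u)|\ge\tfrac12B^{-2nS}. \tag{8}$$

*Step 3: evaluation of $Q$.* We compute $Q$ in $2h'+1$ rounds. Each round forms at most $2N$ products, whose factors are linear combinations of the results of the preceding round.

In round $i\le h'$ we compute $N/q^i$ partial products of the factors $u_0+u_jX$. Each has degree at most $q^i$ in $X$ and is a product of $q$ partial products from the preceding round. We obtain it by evaluating at $q^i+1$ fixed points, multiplying, and interpolating. Evaluation and interpolation are linear. Round $h'+1$ forms the products $E_i^2$ and $E_{i-1}E_{i+1}$. The last $h'$ rounds compute the two products of $N$ factors that occur in $Q$, by $q$-ary trees.

Within each round, all factors are homogeneous in $u_0,\dots,u_n$ of one degree $\nu\ge1$. Replace every product by a module (7) with the appropriate number of factors, and absorb the affine combinations into the following gates. Let $v=(v_0,\dots,v_n)$ be the input of the resulting net. If the factors of a $q$-fold product are correct up to $O(\|v\|^{\nu+1})$, then the module is correct up to $O(\|v\|^{q\nu+1})$, and likewise for two factors. By induction we obtain $4h'+2$ layers with $O(hNq^2)$ gates, and an affine combination $\widetilde Q$ of the last layer such that

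$$\widetilde Q(v)=Q(v)+O(\|v\|^{2N^2+1})\qquad(v\to0).$$

*Step 4: the first and the last layer.* For a large constant $C$, feed this net with

$$v_j=\sigma\big(-C(1+S)-x_j\ln B\big)\qquad(j=0,\dots,n).$$

With $\delta=e^{-C(1+S)}$ we have $v_j=\delta u_j/(1+\delta u_j)$, where $0<u_j\le1$. By homogeneity,

$$\widetilde Q(v)=\delta^{2N^2}\big(Q(u)+O(\delta)\big).$$

For large $C$, the constant in $O(\delta)$ depends neither on $x$ nor on $C$. We can therefore choose $C$ so that this error is smaller than $\frac12B^{-2nS}$ for all $S\ge0$. By (8), the output gate $\sigma(\widetilde Q(v))$ with $\Theta=1/2$ then computes $ED_n$.

The depth is $4h'+4$. The number of gates is $O(hnq^3)$, and $q\le2n^{1/h}$. ∎

**Corollary** *Let $S_d(n)$ be the least number of gates in a sigmoidal neural net of depth at most $d$ that computes $ED_n$. There are absolute constants $c,C>0$ such that, for large $n$ and $2\le d\le\log n$,*

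$$c\cdot d\cdot n^{1+1/(4d)}\ \le\ S_d(n)\ \le\ C\cdot d\cdot n^{1+33/d}.$$

*For $d=\Theta(\log n)$ one has $S_d(n)=\Theta(n\log n)$.*

**Proof:** The lower bounds follow from Theorem 1. For the upper bounds use (6) if $d<8$. If $d\ge8$, use Theorem 2 with $h=\lfloor d/4\rfloor-1\ge d/11$. ∎

### 2.3 Computation with Separated Outputs

The outputs of the net in Theorem 2 approach $\Theta$ as the inputs grow. No net with continuous gates and subquadratic size can avoid this. The same argument strengthens Theorem 2 of [13], which gives $\Omega(n\log n)$ gates for layered threshold circuits. A related quadratic bound, for ReLU nets of depth 3 that approximate the maximum, appears in [17].

**Theorem 3** *A net of any depth that computes $ED_n$ has at least $\binom n2$ gates in each of the following cases:*

*a) All its gates are threshold gates.*

*b) All its activation functions are $\sigma$ or $\pi$, and for some $\varepsilon>0$ one has $y_k\le\Theta-\varepsilon$ on all inputs with pairwise distances at least $1$.*

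**Proof:** If $k<\binom n2$, there is a pair $\{a,b\}$ such that no $\ell_j$ is a nonzero multiple of $e_a-e_b$. This pair forms a free matching. Choose $p$ as in Step 1 of the proof of Lemma 3. For large $\tau$ we have $ED_n(\tau p)=1$ and $ED_n(\tau p+e_a)=0$.

If $\ell_j\ne0$, then $z_j$ tends to the same one of $\pm\infty$ along both rays. If $\ell_j=0$, then $z_j$ depends only on earlier gates. By induction on $j$, the two values of $y_j$ are eventually equal in case a), and they converge to a common limit in case b). For $j=k$ this is a contradiction. ∎

The net (6) and its analogue with threshold gates show that both parts of Theorem 3 are tight up to a constant factor.

Without an output gap, Theorems 1 and 2 determine the size up to the constant in the exponent for $d\le\log n$, and up to a constant factor for $d=\Theta(\log n)$. For depths of larger order our bounds do not meet, and we have not shown that $\Omega(n\log n)$ gates remain necessary there. Our lower bounds, like Theorem 3 of [13], also use inputs of unbounded magnitude, so they make no claim about spikes confined to a prescribed time window.
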